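# Robust and Dynamic Learning for All Convex Losses via Hybrid Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to keep a model trained on changing data is to maintain a coreset. Many convex losses, including the logistic loss, have no small coreset. Wang, Guo and Ding avoid this obstacle by confining the model to a ball, at a cost polynomial in the radius and the Lipschitz constant. We show that for convex losses this cost is unnecessary. For any $n$ non-negative convex losses in $\mathbb R^d$, we maintain a $(1+\varepsilon)$-optimal model under adaptive deletions. When $n$ is large, the amortized number of loss evaluations per deletion is $O(\frac d\varepsilon\log\frac2\varepsilon\log\Delta)$, where $\Delta$ is the range of the objective. The radius and the Lipschitz constant enter only a lower-order term, and only through their logarithms. We prove that $\Omega(\frac d\varepsilon\log\Delta)$ evaluations are necessary. With insertions as well, about $d$ passes over the data are necessary and sufficient for each time interval in which the optimum is stable. The algorithms also tolerate $z$ outliers, by discarding $z$ times a polynomial factor of points. The main tool is a Helly-type lemma for sums of convex functions.

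## 1 Introduction

Training sets change as records arrive, expire or are withdrawn. One would like to keep a near-optimal model at all times without reading all $n$ points after every change.

The general tool for this task is the **coreset**, a small weighted subset that approximates the objective at every parameter. Coresets can be maintained under insertions and deletions [HK20]. They can be made robust to outliers for clustering [JL25, HLW26] and for losses of bounded total sensitivity [W+26]. However, a convex loss need not have a small coreset at all, and logistic regression is a basic example [MSSW18].

Wang, Guo and Ding [WGD21] proposed a way around this. They assume that every loss is $\alpha$-Lipschitz and that the model never leaves a ball of radius $\ell$ around an *anchor* $\tilde\theta$. Their *hybrid* coreset sets aside the points of largest loss at the anchor and samples the others. Its size is polynomial in $n\alpha\ell/\mathrm{OPT}$, so the ball must be small. But one deletion can move the optimum far away, and a ball that is sure to contain the optimum may be exponentially large in the bit length of the data. Their work thus leaves a basic question: *can an arbitrary convex loss be kept optimized in sublinear time per update when the optimum is free to move?*

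Other work covers special cases. Dynamic linear programming takes $n^{1-\Theta(1/d)}$ time per operation [AEM92]. Faster algorithms are known for partially dynamic packing and covering programs [BKS23] and for least squares under insertions [JPW23]. Algorithms for machine unlearning [NRS21, UA23] have an additive error that grows with the Lipschitz constant and the radius. For general convex losses with relative error, we know of no earlier update time $n^{1-\Omega(1)}\cdot\mathrm{poly}(d,1/\varepsilon,\log(n\alpha\ell/\mathrm{OPT}))$, even for deletions alone.

### 1.1 Our Contributions

We answer the question and determine the complexity up to logarithmic factors.

**Deletions.** A whole sequence of adaptive deletions can be processed with $O(\frac d\varepsilon\log\frac2\varepsilon\log\Delta)$ passes over the data, plus work sublinear in $n$ (Theorem 2). Here $\Delta$ is the ratio between the initial loss and the smallest loss of interest. The passes use loss values only. For logistic regression or the hinge loss, the amortized time per deletion is $O(\frac{d^2}\varepsilon\log\frac2\varepsilon\log\Delta)$ when $n$ is large. Every randomized algorithm needs $\Omega(\frac d\varepsilon\log\Delta)$ queries per deletion, even if it may use subgradients (Theorem 4).

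**Insertions and deletions.** In the worst case, $\Omega(n)$ queries per update are necessary, already for $d=3$. So some form of stability is required, but it does not have to be a fixed ball or be known in advance. If time can be divided into $K$ *stable intervals* (Definition 3), our algorithm makes $\tilde O(dK)$ passes (Theorem 3), and $\Omega(dK)$ passes are necessary. The number $K$ is small in the setting of [WGD21], for sequences that rarely alternate between insertions and deletions, and for sliding windows over randomly ordered data.

**Outliers.** Both algorithms can compete with the best model that ignores $z$ points. They run in polynomial time and ignore $z\cdot\mathrm{poly}(d,1/\varepsilon,\log)$ points. This is a bicriteria guarantee. The coreset of [WGD21] preserves $z$ exactly, but it leaves a trimmed optimization problem that is NP-hard in general.

The algorithms use the hybrid coreset of [WGD21] with $O(d\log\frac2\varepsilon)$ adaptively chosen anchors in place of one. The resulting loop resembles Clarkson's algorithm for linear programming [Cla95], which solves a sample and keeps the violated constraints. Clarkson's analysis relies on a basis of about $d$ constraints, and a sum of losses has no such basis. We replace it by Lemma 4, which combines the anchors into a good model even though every anchor may be a bad one. The determinant argument in that lemma is borrowed from the bound on the eluder dimension of linear functions [RV13]. Our treatment of outliers follows the filtering ideas of [DV04, DKK+19].

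## 2 Preliminaries

Let $\mathbb B\subset\mathbb R^d$ be the Euclidean ball with center $\tilde\theta$ and radius $\ell$.

**Definition 1 (convex instance).** Each data point $x$ has a convex, $\alpha$-Lipschitz loss $f(\cdot,x):\mathbb B\to[0,\alpha\ell]$. For a set $X$ of points and an integer $z\ge0$, let
$$f(\theta,X)=\sum_{x\in X}f(\theta,x),\qquad f_z(\theta,X)=\min_{|O|\le z}f(\theta,X\setminus O),\qquad \mathrm{OPT}_z(X)=\min_{\theta\in\mathbb B}f_z(\theta,X).$$

We write $\mathrm{OPT}$ for $\mathrm{OPT}_0$. The bound on the values can always be arranged by enlarging $\alpha$. The function $f_z(\theta,X)$ is monotone in $X$ and $|X|\alpha$-Lipschitz in $\theta$. In proofs of upper bounds we rescale so that $\mathbb B$ is the unit ball at the origin.

A *query* at $(\theta,x)$ returns $f(\theta,x)$ and a subgradient of norm at most $\alpha$. A *pass* queries every current point at one $\theta$. The *cost* of an algorithm counts its queries and its arithmetic operations.

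An update sequence $X_0,X_1,\dots,X_m$ inserts or deletes one point per step, and $|X_t|\le n$. A re-inserted point counts as a new point. An *adaptive* adversary chooses each update after seeing all earlier outputs.

We fix an accuracy $\varepsilon\in(0,1]$, a failure probability $\delta$, and a level $\eta>0$ below which the loss is considered negligible. Let
$$\lambda=\ln\frac{e\,d\,(n+m)(1+\alpha\ell/\eta)}{\varepsilon\delta}.$$
We write $\mathrm{poly}$ for a polynomial in $d$, $1/\varepsilon$ and $\lambda$. Every threshold $L$ below is at least $\eta/2$.

Deletions never increase the loss of the current model. The difficulty is to notice when a better model has appeared.

**Definition 2 (monitor).** An $(L,\varepsilon,z)$-*monitor* with *blow-up* $\rho$ receives a deletion-only sequence that is fixed in advance. At each time it either stays silent, or *fires* by returning some $\theta\in\mathbb B$ and halting. With probability at least $1-\delta$:

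1. if it fires at time $t$, then $f_{\rho z}(\theta,X_t)\le(1+\varepsilon)L$;
2. it fires no later than the first time $t$ with $\mathrm{OPT}_z(X_t)\le L$.

**Definition 3 (stable interval).** An interval $I$ of times is $z$-*stable* if
$$\min_{\theta\in\mathbb B}\ \max_{t\in I}f_z(\theta,X_t)\ \le\ (1+\varepsilon)\max\Big\{\mathrm{OPT}_z\Big(\bigcap_{t\in I}X_t\Big),\ \eta\Big\}.$$
Let $K_z$ be the least number of $z$-stable intervals that partition $\{0,\dots,m\}$.

In words, one model is good throughout $I$, and the points that survive all of $I$ prove that it is good. Single times are stable, and so are subintervals of stable intervals.

**Organization.** Section 3 gives the algorithms and Section 4 the lower bounds. Two auxiliary proofs are in Appendix A.

## 3 Our Robust and Dynamic Framework

Section 3.1 shows what cutting planes alone can do. Section 3.2 gives the hybrid framework, and Section 3.3 turns it into dynamic algorithms.

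### 3.1 Cutting Planes for the General Case

For $z=0$, the following lemma holds with $g$ equal to the sum of the subgradients. The general case is proved in Appendix A.1.

**Lemma 1.** There is an integer $\rho_0=O(d\lambda/\varepsilon)$ with the following property. Suppose $\theta_c\in\mathbb B$ and $f_{\rho_0z}(\theta_c,X)>(1+\varepsilon)L$. Then one pass and $n\cdot\mathrm{poly}$ operations yield a vector $g$ such that $\langle g,\theta-\theta_c\rangle<0$ for every $\theta\in\mathbb B$ with $f_z(\theta,X)\le L$.

We use Vaidya's method [Vai96] in the following form. Given $r\in(0,1]$, it proposes points $\theta_c$ one at a time, with $\mathrm{poly}(d)$ operations for each. Each proposal is answered by a halfspace $\{\theta:\langle g,\theta-\theta_c\rangle\le0\}$ with $g\ne0$. After $O(d\log(2d/r))$ answers, the intersection of the halfspaces with $[-1,1]^d$ contains no ball of radius $r$.

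**Lemma 2 (tracker).** There is a deterministic algorithm, the $(L,\varepsilon,z)$-*tracker*, that processes any update sequence as follows. At each time $t$ it either holds a $\theta\in\mathbb B$ with $f_{\rho_0z}(\theta,X_t)\le(1+\varepsilon)L$, where $\rho_0=O(d\lambda/\varepsilon)$, or it stops. If it stops at time $t$, then
$$\min_{\theta\in\mathbb B}\max_{s\le t}f_z(\theta,X_s)>L.$$
It makes $O(d\lambda)$ passes, of total cost $n\cdot\mathrm{poly}$. In addition it uses at most one query and $O(\log n)$ operations per update.

*Proof.* Run Vaidya's method with $r=\min\{1,\varepsilon L/(6n\alpha)\}$. Answer a proposal outside $\mathbb B$ with $g=\theta_c$.

For a proposal inside $\mathbb B$, store the current losses at $\theta_c$ in a balanced search tree with subtree sums. Hold $\theta_c$ as long as $f_{\rho_0z}(\theta_c,X_t)\le(1+\varepsilon)L$. When this fails, answer with the vector of Lemma 1 for threshold $(1+\varepsilon/3)L$ and accuracy $\varepsilon/3$. Stop if this vector is zero or the method has received all its answers.

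Suppose $f_z(\theta^*,X_s)\le L$ for all $s\le t$. Every $\theta$ in the ball $(1-r)\theta^*+r\mathbb B$ then has $f_z(\theta,X_s)\le(1+\varepsilon/3)L$ for all $s\le t$. So every answer is nonzero and retains this ball, and the tracker has not stopped. ∎

**Lemma 3.** There is a deterministic monitor with blow-up $2\rho_0$ and cost $\big(n+\frac{n^2}{z+1}\big)\cdot\mathrm{poly}$.

*Proof.* At each time $t$ divisible by $z+1$, run a fresh $(L,\varepsilon,2z)$-tracker on the single set $X_t$. Fire if it holds a model. Property 1 is immediate. For property 2, note that $\mathrm{OPT}_z(X_{t'})\le L$ with $t\le t'\le t+z$ implies $\mathrm{OPT}_{2z}(X_t)\le L$. ∎

**Remark.** For $z=0$, this monitor retrains after every deletion. A cut stays valid when points are inserted, but one deletion can invalidate all the cuts. The next section removes the quadratic cost.

### 3.2 The Hybrid Framework with Many Anchors

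Suppose the data are split into groups $0,1,\dots,T$, and let $v_{is}$ be the loss of group $i$ at an anchor $\theta_s$. In our construction, anchor $s$ will be good for all groups except group $s$, where its loss may be arbitrarily large. It will also have negligible loss on the later groups. The next lemma says that about $d$ such anchors force a good model to exist.

**Lemma 4.** Let $\gamma\in(0,1)$ and $T>(d+1)\log_{3/2}(1+4/\gamma^2)$. Let $\theta_1,\dots,\theta_T\in\mathbb R^d$. Let $v_{is}\ge0$, for $0\le i\le T$ and $1\le s\le T$, satisfy
$$\sum_{i\ne s}v_{is}\le1\quad\text{and}\quad\sum_{i>s}v_{is}\le\gamma\qquad\text{for every }s.\tag{1}$$
Then there are probability vectors $h^0,\dots,h^T$ on $\{1,\dots,T\}$ and a point $\theta$ such that
$$\sum_sh^i_s\theta_s=\theta\ \text{ for every }i,\qquad\sum_{i,s}h^i_sv_{is}\le1+\gamma.$$

*Proof.* Minimize $\sum_{i,s}h^i_sv_{is}$ over $\theta$ and all probability vectors $h^i$ with barycenter $\theta$. This linear program is feasible and bounded. Let $\omega$ be its value. By duality there are affine functions $a_0,\dots,a_T$ on $\mathbb R^d$ with
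$$a_i(\theta_s)\le v_{is}\ \text{ for all }i,s,\qquad\sum_ia_i\equiv\omega.$$
Suppose that $\omega>1+\gamma$.

Fix $s$. Write $A_i=a_i(\theta_s)$ and $N=\sum_{i\ne s}\max\{-A_i,0\}$. By (1), the positive parts of the $A_i$ with $i\ne s$ sum to at most $1$. Hence
$$A_s\ge\omega-1+N\ge\gamma+N>0.$$
Using (1) again, we obtain
$$\sum_{i>s}|A_i|\le\gamma+N\le A_s,\qquad\sum_i|A_i|\le1+N+A_s\le\frac{2A_s}\gamma.\tag{2}$$

Regard each $a_i$ as a vector in $\mathbb R^{d+1}$, and let $E$ be the span of $a_1,\dots,a_T$. Define the following positive definite operators on $E$:
$$\Sigma=\sum_{i=1}^Ta_ia_i^\top,\qquad M_s=\frac{\gamma^2}4\Sigma+\sum_{i>s}a_ia_i^\top\quad(0\le s\le T).$$
Let $y$ be the projection of $(\theta_s,1)$ onto $E$, so that $\langle a_i,y\rangle=A_i$ for $i\ge1$. By (2), $y^\top M_sy\le2A_s^2$. The Cauchy–Schwarz inequality gives
$$A_s^2\le(a_s^\top M_s^{-1}a_s)(y^\top M_sy),$$
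so $a_s^\top M_s^{-1}a_s\ge1/2$. Since $M_{s-1}=M_s+a_sa_s^\top$, it follows that $\det M_{s-1}\ge\frac32\det M_s$.

Multiplying over $s=1,\dots,T$ yields
$$(3/2)^T\le\frac{\det M_0}{\det M_T}=(1+4/\gamma^2)^{\dim E}.$$
This contradicts the choice of $T$. ∎

We now assume that some monitor $\mathcal A$ with blow-up $\rho\le\mathrm{poly}$ is available as a black box, and we build a faster one. We may assume $z<n$, since otherwise the monitor can fire at once. For a large absolute constant $C$, set
$$\gamma=\frac\varepsilon8,\qquad T=\big\lfloor(d+1)\log_{3/2}(1+4/\gamma^2)\big\rfloor+1,\qquad J=\Big\lceil\frac{C\lambda}\gamma\Big\rceil,$$
$$q=\Big\lceil C\Big(\frac{d\lambda}{\gamma^2}+\frac{\rho z}\gamma\Big)\Big\rceil,\qquad k=\lceil\sqrt{nq}\rceil+q,\qquad p=\frac qk,\qquad k'=k+\Big\lceil\frac{Tk}\gamma\Big\rceil.$$

**The construction** keeps a set $H$, initially empty, and runs rounds $s=1,\dots,T$. Several rounds may take place at the same time step. Below, $X$ is the current data set.

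> 1. Draw $J$ independent samples of $X\setminus H$, each containing every point independently with probability $p$. Each sample defines a *hybrid coreset*: the points of $H\cap X$ with their own losses, and the sampled points with their losses divided by $p$.
> 2. On each coreset, run $\mathcal A$ as a $((1+\gamma)L,\gamma,z)$-monitor, forwarding the deletions. Wait until one copy fires. Its output is the anchor $\theta_s$. Discard all the copies.
> 3. Make one pass at $\theta_s$ and store the values. Rank the points by these values. Let $O_s$ be the top $\rho z$ points of $H\cap X$. Let $V_s\subseteq Y_s$ be the top $k$ and the top $k'$ points of $X\setminus H$. (Take all points if there are too few.) Add $Y_s$ to $H$.

The sets $V_s$ are disjoint. After round $T$, put $X'=X\setminus\bigcup_sO_s$ and form the groups
$$G_i=V_i\cap X'\quad(1\le i\le T),\qquad G_0=X'\setminus\bigcup_iV_i.$$
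Let $L'=(1+5\gamma)L$ and $v_{is}=f(\theta_s,G_i)/L'$. Solve the linear program of Lemma 4 and fire with its point $\theta$.

Each copy of $\mathcal A$ is run with failure probability $\delta/(4TJ)$. Its losses have Lipschitz constant at most $\alpha/p\le(\sqrt n+2)\alpha$. So its parameter $\lambda$ is within a constant factor of ours. In a coreset, a sampled point counts as one point when outliers are discarded.

**Theorem 1.** Suppose $\mathcal A$ has cost at most $c(N)$ on sets of at most $N$ points. The construction is an $(L,\varepsilon,z)$-monitor with blow-up $T\rho$ and cost
$$O(Tn)+\big(N+c(N)\big)\cdot\mathrm{poly},\qquad\text{where }N=\sqrt{n(z+1)}\cdot\mathrm{poly}.$$

*Proof.* In analyzing a round we condition on everything before it. Then $H$ and all future data sets are fixed. For large $C$, the bad events below, including any failure of a copy of $\mathcal A$, have total probability at most $\delta$.

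*Cost.* A sample has expected size at most $pn\le k$. It exceeds $2k$ points with probability at most $e^{-k/3}$, in which case we abort. Each coreset therefore has at most $N=Tk'+2k$ points. A round costs $O(n)$ for the pass and for linear-time selection, and $O(J(N+c(N)))$ for the coresets. The final linear program has size $\mathrm{poly}$.

*The monitor fires in time.* Let $t^*$ be the first time with $\mathrm{OPT}_z(X_{t^*})\le L$, attained by a model $\theta^*$ and an outlier set $O^*$. Consider a round that starts no later than $t^*$. The loss at $\theta^*$ of a coreset restricted to $X_{t^*}\setminus O^*$ has expectation at most $L$. By Markov's inequality, it is at most $(1+\gamma)L$ with probability at least $\gamma/2$. So, except with probability $e^{-\gamma J/2}$, some copy of $\mathcal A$ fires by time $t^*$. By induction, all $T$ rounds end by time $t^*$.

*Samples do not underestimate capped losses.* Let $u=2L/k$. For a sample $R$ and a time $t$, define
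$$g(\theta)=\sum_{x\in X_t\setminus H}\min\{f(\theta,x),u\},\qquad\hat g(\theta)=\frac1p\sum_{x\in R\cap X_t}\min\{f(\theta,x),u\}.$$
We claim that for all samples of the round, all times from its start, and all $\theta\in\mathbb B$,
$$\hat g(\theta)\ge\min\{g(\theta),2L\}-\gamma L.\tag{3}$$

For fixed $\theta$ and $t$, the value $\hat g(\theta)$ is a sum of independent terms in $[0,2L/q]$, with mean $g(\theta)$. If the mean exceeds $2L$, scale the terms down so that it equals $2L$. The Chernoff bound gives
$$\Pr\big[\hat g(\theta)<\min\{g(\theta),2L\}-\gamma L/2\big]\le e^{-\gamma^2q/32}.$$
Both $g$ and $\hat g$ are $(n\alpha/p)$-Lipschitz. A net of $\mathbb B$ of radius $\min\{1,\gamma Lp/(4n\alpha)\}$ has $e^{O(d\lambda)}$ points. A union bound over the net, the times, the samples and the rounds proves (3).

*Each anchor is good outside two small sets.* Let round $s$ end at time $t$, and let $H$ denote the kept set before $Y_s$ is added. After at most $\rho z$ points are discarded, the coreset that fired has loss at most $(1+\gamma)^2L$ at $\theta_s$. The discarded sampled points contribute at most $\rho z\cdot2L/q\le\gamma L$ to $\hat g(\theta_s)$. Together with (3), this gives
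$$f\big(\theta_s,(H\cap X_t)\setminus O_s\big)+\min\{g(\theta_s),2L\}\le(1+\gamma)^2L+2\gamma L\le L'<2L.$$
In particular $g(\theta_s)<2L=ku$. So fewer than $k$ points of $X_t\setminus H$ have loss at least $u$, and all of them lie in $V_s$. Therefore
$$f\big(\theta_s,X_t\setminus(O_s\cup V_s)\big)\le L'.\tag{4}$$

*The anchors combine.* The set $X'\setminus G_s$ is contained in the set in (4). This gives the first condition in (1).

For the second condition, suppose some $V_i$ with $i>s$ is non-empty. Then $Y_s\setminus V_s$ has exactly $k'-k$ points, and by (4) their total loss at $\theta_s$ is at most $L'$. Every point of $V_i$ ranked below all of them in round $s$, so its loss at $\theta_s$ is at most $L'/(k'-k)$. Hence
$$\sum_{i>s}v_{is}\le\frac{Tk}{k'-k}\le\gamma.$$

Apply Lemma 4, and then Jensen's inequality to each group separately:
$$f(\theta,X')=\sum_if(\theta,G_i)\le\sum_{i,s}h^i_sf(\theta_s,G_i)\le(1+\gamma)L'\le(1+7\gamma)L.$$
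Here $\theta\in\mathbb B$, and $X'$ omits at most $T\rho z$ points of $X$.

To solve the linear program in polynomial time, round the anchors to $O(\lambda)$ bits and round the $v_{is}$ down to $O(\lambda)$ bits. Lemma 4 still applies. Return $\sum_sh^0_s\theta_s$. By the Lipschitz property, rounding adds at most $\gamma L$ to the bound, which becomes $(1+\varepsilon)L$. ∎

**Corollary 5.** There is a monitor with blow-up $\rho=O(d^3\varepsilon^{-1}\lambda\log^2\frac2\varepsilon)$ and cost
$$O\big(nd\log\tfrac2\varepsilon\big)+\sqrt{n(z+1)}\cdot\mathrm{poly}.$$

*Proof.* Apply Theorem 1 to the monitor of Lemma 3. Since $N^2/(z+1)=n\cdot\mathrm{poly}$, the new monitor has cost $n\cdot\mathrm{poly}$. Then apply Theorem 1 to the new monitor. ∎

### 3.3 The Dynamic Implementations

Let $\rho$ be as in Corollary 5. We begin with deletions.

**Theorem 2.** Let $\Delta=\max\{e,f(\tilde\theta,X_0)/\eta\}$. There is a randomized algorithm for adaptive deletions that, with probability at least $1-\delta$, holds at every time $t$ a model $\theta_t$ with
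$$f_{\rho z}(\theta_t,X_t)\le\max\{(1+\varepsilon)\mathrm{OPT}_z(X_t),\ \eta\}.$$
Its total cost, including preprocessing, is
$$O\Big(n\cdot\frac d\varepsilon\log\frac2\varepsilon\log\Delta\Big)+\sqrt{n(z+1)}\cdot\mathrm{poly}.$$

*Proof.* Keep a model $\theta$ and a bound $U\ge f_{\rho z}(\theta,X_t)$. Start with $\tilde\theta$ and $U=f(\tilde\theta,X_0)$. While $U>\eta$, run an $(L,\varepsilon/3,z)$-monitor on the current data, with $L=U/(1+\varepsilon)$.

While the monitor is silent, $\mathrm{OPT}_z(X_t)>U/(1+\varepsilon)$, so the current model is valid. When it fires, adopt its model and replace $U$ by $(1+\varepsilon/3)L\le(1-\varepsilon/3)U$. Thus $O(\varepsilon^{-1}\log\Delta)$ monitors are used. Dividing $\delta$ among them changes $\lambda$ by a constant factor.

It remains to handle adaptivity. Fix the adversary's coins and everything before a monitor starts. Until the monitor fires, the outputs do not depend on its coins. So it receives a prefix of the sequence that the adversary would produce against a monitor that never fires. That sequence is fixed in advance, as Definition 2 requires. ∎

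With insertions, we combine the two tools. A tracker supplies the model, and a monitor certifies that no much better model exists.

**Theorem 3.** There is a randomized algorithm for adaptive insertions and deletions with the following guarantees, which hold with probability at least $1-\delta$. At every time $t$ it holds a model $\theta_t$ with
$$f_{\rho_0\rho z}(\theta_t,X_t)\le(1+\varepsilon)^4\max\{\mathrm{OPT}_z(X_t),\ \eta\}.$$
With $K=K_{\rho z}$, it makes
$$O\big(m+K\,nd\lambda^2\big)+K\sqrt{n(z+1)}\cdot\mathrm{poly}$$
queries and has cost $O(m\log n)+Kn\cdot\mathrm{poly}$. It does not need to know $K$.

*Proof.* Let $L_j=(1+\varepsilon)^j\eta$. Let $j^*=O(\lambda/\varepsilon)$ be the least $j\ge0$ with $L_j\ge n\alpha\ell$. The algorithm works in epochs. The *survivors* are the points that have been present throughout the current epoch.

An epoch starts with $\mathrm{lo}=-1$ and $\mathrm{hi}=j^*+1$. While $\mathrm{hi}>\mathrm{lo}+1$, put $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and start two procedures:

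- an $(L_{j+3},\varepsilon,\rho z)$-tracker on the current data;
- unless $j=0$, an $(L_j,\varepsilon,z)$-monitor on the survivors.

If the tracker stops, set $\mathrm{lo}=j$. Otherwise, if the monitor fires, set $\mathrm{hi}=j$. In both cases, discard the two procedures and continue the loop at the current time. When $\mathrm{hi}=\mathrm{lo}+1$, start a new epoch at the current time.

*Correctness.* While neither event has occurred, we output the tracker's model, which has $f_{\rho_0\rho z}(\theta_t,X_t)\le L_{j+4}$. Either $L_j=\eta$, or the monitor's silence and monotonicity give $\mathrm{OPT}_z(X_t)>L_j$. This proves the approximation bound.

*Number of epochs.* The tracker never stops at $j=j^*$, and there is no monitor at $j=0$. So when an epoch ends, both $\mathrm{lo}$ and $\mathrm{hi}$ have been changed. Let $I$ be the closed time interval of that epoch. Then
$$\min_\theta\max_{t\in I}f_{\rho z}(\theta,X_t)>L_{\mathrm{lo}+3},\qquad\mathrm{OPT}_{\rho z}\Big(\bigcap_{t\in I}X_t\Big)\le L_{\mathrm{hi}+1}=L_{\mathrm{lo}+2}.$$
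So $I$ is not $\rho z$-stable, and it must cross a boundary of the optimal partition. Different epochs cross different boundaries. Hence there are at most $K$ epochs.

Each epoch starts $O(\log(j^*+2))=O(\lambda)$ trackers and monitors. Lemma 2 and Corollary 5 now give the bounds. We divide $\delta$ among $O((m+1)\lambda)$ monitors. The tracker is deterministic, so adaptivity is handled as in Theorem 2. ∎

The following bounds on the number of stable intervals are proved in Appendix A.2.

**Proposition 6.**

1. If the sequence alternates $a$ times between insertions and deletions, then $K_z=O((a+1)\lambda/\varepsilon)$ for every $z$.
2. If $\mathrm{OPT}(X_t)\ge\mu n$ at all times, then $K_0=O(1+\frac mn\cdot\frac{\alpha\ell}{\varepsilon\mu})$.
3. If the data set is a sliding window of length $\Theta(n)$ over arbitrary points in uniformly random order, then $\mathbb E K_0=O(1+\frac mn\cdot\frac{d\log n}\varepsilon)$.

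Item 2 is the regime of [WGD21]. Items 1 and 3 allow the optimum to move arbitrarily far.

## 4 Lower Bounds

In this section $z=0$. Call an algorithm *correct* if, for every fixed input and every fixed time $t$, its output satisfies
$$f(\theta_t,X_t)\le\max\{(1+\varepsilon)\mathrm{OPT}(X_t),\eta\}$$
with probability at least $0.9$. The algorithm has unlimited memory and computation, and it accesses the losses through queries.

**Theorem 4.** Let $d\ge3$. For every correct algorithm, each of the following holds on some non-adaptive input.

1. Let $\Delta\ge162$ and $n\ge C(d\varepsilon^{-1}\log\Delta)^2$, for a large constant $C$. On a deletion-only sequence with $f(\tilde\theta,X_0)/\eta\le\Delta$, the expected number of queries is $\Omega(nd\varepsilon^{-1}\log\Delta)$. Here $\log(\alpha\ell/\eta)$ is polynomial in $d$, $1/\varepsilon$ and $\log\Delta$.
2. Let $K\ge1$ and $n\ge Cd^2$. On a sequence with $O(K)$ stable intervals, the expected number of queries is $\Omega(Knd)$. Here $\alpha\ell/\eta$ is polynomial in $d$.
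3. Let $d=3$ and $n\ge8$. On a sequence of at most $n$ updates, the expected number of queries is $\Omega(n^2)$. Here $\alpha\ell/\eta$ is polynomial in $n$.

For large $n$, part 1 matches Theorem 2 up to a factor $O(\log\frac2\varepsilon)$, and part 2 matches Theorem 3 up to logarithmic factors.

*Proof.* The updates repeatedly open a direction in which the objective seems to improve. One hidden point blocks that direction, and the algorithm has to find it. We prove part 1 first.

*The losses.* Let $b=\lfloor d/3\rfloor$, and let $M$ be the largest integer with $2(1+2\varepsilon)^{2(M+1)}\le\Delta$. Then $M\ge1$ and $M=\Theta(\varepsilon^{-1}\log\Delta)$. Put
$$S=Mb,\qquad P=200S,\qquad\xi=P^{-2},\qquad\beta=(8b/\xi)^2.$$
Split $\theta$ into $b$ blocks $(r_j,y_j)\in\mathbb R\times\mathbb R^2$, ignoring any leftover coordinates. Take $\tilde\theta=0$, $\ell=\beta^{M+1}$ and $\eta=2/\Delta$.

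Let $u_1,\dots,u_P$ be equally spaced unit vectors in the plane. Since $1-\cos(\pi/P)\ge2/P^2$, the cones
$$\Gamma_a=\{y:\langle u_a,y\rangle>(1-\xi)\|y\|\}$$
are pairwise disjoint.

Define $\kappa\in(0,\varepsilon]$ by $\beta^{\kappa/2}=1+2\varepsilon$. Let $\phi(s)=s^{-\kappa}$ for $s\ge1$, and $\phi(s)=1+\kappa(1-s)$ for $s\le1$. This function is positive, convex and decreasing. Write $w_+=\max\{w,0\}$ and $\psi(\theta)=\max_j(\|y_j\|-r_j)_+$. The $n$ points are:

- one *objective* point, with loss $\phi(\sum_jr_j)$;
- a *wall* for each $i\le M$, $j\le b$ and $a\le P$, with loss $4(r_j-\langle u_a,y_j\rangle-\beta^i)_+$;
- $n-1-SP$ *background* points, with loss $4\psi(\theta)$.

For each pair $(i,j)$, choose $a_{ij}\in\{1,\dots,P\}$ independently and uniformly. Also choose distinct, uniformly random background points $x_{ij}$. Call $x_{ij}$ *hidden*, and change its loss to
$$4\max\big\{\psi(\theta),\ \langle u_{a_{ij}},y_j\rangle-(1-\xi)r_j-\beta^i\big\}.$$
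All these losses satisfy Definition 1 with $\alpha=8\sqrt d$.

A query to $x_{ij}$ is a *hit* if the second term of the maximum is strictly larger than the first. Any other query to $x_{ij}$ is answered as for a background point. Since $\psi(\theta)\ge(1-\xi)(\|y_j\|-r_j)$, a hit requires $y_j\in\Gamma_{a_{ij}}$.

*The deletions.* Process the levels $i=1,\dots,M$ in order. Level $i$ consists of the stages $(i,1),\dots,(i,b)$. Stage $(i,j)$ deletes all walls $(i,j,a)$ with $a\ne a_{ij}$. At the end of a level, delete its remaining walls and its hidden points.

Call this random input $\mathcal I$. Let $\mathcal I_{ij}$ be the same input, except that $x_{ij}$ keeps the background loss.

*No model is valid for both inputs at the end of stage $(i,j)$.* Let $w_i=4b\beta^i/\xi=\beta^{i+1/2}/2$.

In $\mathcal I$, the origin has loss $\phi(0)\le2$, so a valid model has loss at most $4$. In every block $j'$, both the wall $(i,j',a_{ij'})$ and the point $x_{ij'}$ are present. Adding the two resulting inequalities gives $\xi r_{j'}\le2\beta^i+2\le4\beta^i$. Hence
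$$\sum_{j'}r_{j'}\le w_i.\tag{5}$$

In $\mathcal I_{ij}$, consider the model with $r_j=\beta^{i+1}/2$, $y_j=r_ju_{a_{ij}}$, and all other blocks zero. All remaining walls, background points and hidden points have zero loss there. So
$$\mathrm{OPT}\le\phi(\beta^{i+1}/2)=\frac{\phi(w_i)}{1+2\varepsilon}.$$
Also $\eta\le\phi(\beta^{M+1})<\phi(w_i)$. A valid model for $\mathcal I_{ij}$ therefore violates (5).

*Every stage is expensive.* We may assume that the expected number of queries on $\mathcal I$ is at most $nS$. Fix $(i,j)$, and run the algorithm on $\mathcal I$ and $\mathcal I_{ij}$ with the same coins. The runs agree until the first hit on $x_{ij}$. By correctness, such a hit occurs by the end of stage $(i,j)$ with probability at least $0.8$.

Condition on the random choices made for the other stages. Then $x_{ij}$ is uniform on at least $n/2$ points. The run on $\mathcal I_{ij}$ is independent of $x_{ij}$ until the end of the stage. It is independent of the pair $(x_{ij},a_{ij})$ until the stage begins. So each of the following events has probability at most $0.1$:

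- The run on $\mathcal I$ makes more than $10nS$ queries. This follows from Markov's inequality.
- The first hit occurs before the stage and among the first $10nS$ queries. Each such query of the run on $\mathcal I_{ij}$ is a hit with probability at most $2/(nP)$, because the cones are disjoint.
- The first hit is among the first $n/20$ queries of the stage. Each such query is a hit with probability at most $2/n$.

Thus, with probability at least $1/2$, the run on $\mathcal I$ makes more than $n/20$ queries during stage $(i,j)$. Summing over the stages gives at least $nS/40$ queries in expectation. Some fixed outcome of $\mathcal I$ attains this bound, which proves part 1.

*Part 2.* Take $M=1$ and $\eta=\phi(\beta^2)$. Run $K$ independent copies of the construction on $\lfloor n/2\rfloor$ points each, sharing the objective point. After the last stage of one copy, first insert the next copy and then delete what remains of the old one. The argument above, with queries counted from the first insertion of a copy, gives $\Omega(nd)$ expected queries during the stages of each copy.

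By (5), the optimum always lies in $[\phi(w_1),\phi(0)]$. The ratio of these endpoints is $(1+\varepsilon)^{O(1)}$. There are $O(K)$ runs of insertions or deletions. As in the proof of Proposition 6(1), each run splits into $O(1)$ stable intervals.

*Part 3.* Use one block, $S=\lfloor n/4\rfloor$ stages and $P=200S^2$ directions. Define $\xi,\beta,\phi$ from $P$ as before, and take $\ell=\beta^2$ and $\eta=\phi(\beta^2)$. All walls and hidden points use the exponent $i=1$. Each stage draws its direction from its own group of $200S$ directions.

Initially the data consist of the objective point, a *guard* with loss $4(r_1)_+$, and $n-3$ background points, of which $S$ are hidden. A stage inserts the wall for its direction and deletes the guard. Two further updates then restore the guard and delete the wall.

Inequality (5) holds as before. The hidden points of other stages have zero loss at the comparison model, because their cones do not contain its direction. The counting argument applies with $200S$ possible directions per stage, and gives $nS/40=\Omega(n^2)$ queries. ∎

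## 5 Conclusion

For convex losses, a hybrid coreset with about $d$ anchors removes the need for a small ball around the solution. It gives nearly optimal dynamic algorithms for problems that have no small coreset in the usual sense.

Several points remain open. The bounds for deletions differ by a factor $\log\frac2\varepsilon$, and the leading term dominates only when $n/(z+1)$ exceeds a polynomial that we have not optimized. The blow-up in the number of outliers is probably not optimal. Some blow-up should be expected in polynomial time, since minimizing the number of violated linear equations is NP-hard to approximate within any constant [ABSS97]. Finally, our guarantees concern accuracy only, and the maintained model may still depend on deleted points.

## A Omitted Proofs

We recall the $\ell_1$ Lewis weights (see [CP15]). For a finite family $A$ of vectors spanning $\mathbb R^D$, let
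$$\Phi(A)=\max\Big\{\ln|\det Q|:\ \sum_{a\in A}\|Qa\|_2\le1\Big\}.$$
For a maximizer $Q$, the Lewis weights are $\tau_a=D\|Qa\|_2$. They sum to $D$ and satisfy
$$|\langle a,y\rangle|\le\tau_a\sum_{a'\in A}|\langle a',y\rangle|\qquad\text{for all }a\in A\text{ and }y\in\mathbb R^D.\tag{6}$$
Estimates $\tilde\tau_a\in[\tau_a,2\tau_a]$ can be computed deterministically with $|A|\cdot\mathrm{poly}(D,\log|A|)$ operations [CP15]. For a family that does not span $\mathbb R^D$, we work in its span.

### A.1 Proof of Lemma 1

Let $D=d+1$. For $x\in X$, let $g_x$ be the subgradient at $\theta_c$, and put $a_x=(f(\theta_c,x),g_x)\in\mathbb R^D$. For $\theta\in\mathbb B$, put $y=(1,\theta-\theta_c)$. Then $\langle a_x,y\rangle\le f(\theta,x)$ and $\|y\|_1\le2D$.

For $W\subseteq X$, let $A_W$ consist of the vectors $a_x$ with $x\in W$, together with the $D$ coordinate vectors scaled by $L/(2D)$. Start with $W=X$. While the $z$ largest estimates $\tilde\tau$ among the points of $W$ sum to more than $\varepsilon/8$, remove those points and recompute the estimates for $A_W$.

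*Few points are removed.* Each step removes true weight $\tau>\varepsilon/16$. After the step, $Q/(1-\tau/D)$ is feasible, so $\Phi$ increases by at least $\tau$. Initially $\Phi\ge-D\ln(2n\alpha+L)$, as a multiple of the identity shows. Hadamard's inequality and the coordinate vectors give $\Phi\le D\ln(2D/L)$ throughout. So there are at most $\rho_0=O(d\lambda/\varepsilon)$ steps. The final set $W$ omits at most $\rho_0z$ points, and hence
$$f(\theta_c,W)>(1+\varepsilon)L.$$

*The remaining subgradients give a cut.* Let $g=\sum_{x\in W}g_x$. Suppose $\theta\in\mathbb B$ and $f(\theta,X\setminus O)\le L$, where $|O|\le z$. Let $\Pi$ and $N$ be the sums of the positive and negative parts of $\langle a_x,y\rangle$ over $W\setminus O$. Let $Z=\sum_{x\in W\cap O}|\langle a_x,y\rangle|$.

We have $\Pi\le L$. By (6) and the stopping rule, $Z\le\frac\varepsilon8(Z+\Pi+N+L)$, so $Z\le\frac\varepsilon7(2L+N)$. Therefore
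$$f(\theta_c,W)+\langle g,\theta-\theta_c\rangle=\sum_{x\in W}\langle a_x,y\rangle\le\Pi-N+Z\le(1+\varepsilon)L.$$
It follows that $\langle g,\theta-\theta_c\rangle<0$. ∎

### A.2 Proof of Proposition 6

**Item 1.** Within a run of insertions or of deletions, the sets are nested and $\mathrm{OPT}_z$ is monotone. Group the times by the value of $\lfloor\log_{1+\varepsilon}\max\{\mathrm{OPT}_z(X_t),\eta\}\rfloor$. Each group is an interval. It is stable, as the optimal model of its largest set shows. There are $O(\lambda/\varepsilon)$ groups per run.

**Item 2.** Consider an interval with $w\le\varepsilon\mu n/(2\alpha\ell)$ updates, and let $Y$ be the intersection of its data sets. Each $X_t$ in the interval has at most $w$ points outside $Y$. So $\mathrm{OPT}(Y)\ge\mu n-w\alpha\ell\ge\mu n/2$. The optimal model of $Y$ has loss at most $\mathrm{OPT}(Y)+w\alpha\ell\le(1+\varepsilon)\mathrm{OPT}(Y)$ throughout. Hence the interval is stable.

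**Item 3.** Fix a set $U$ with minimizer $\theta^*$. By the optimality condition, there are subgradients $g_x$ at $\theta^*$ with $\sum_{x\in U}\langle g_x,\theta-\theta^*\rangle\ge0$ on $\mathbb B$. Let $\tau$ be the Lewis weights of the vectors $a_x=(f(\theta^*,x),g_x)$.

For $\theta\in\mathbb B$, let $\Pi$ and $N$ be the sums over $U$ of the positive and negative parts of $\langle a_x,(1,\theta-\theta^*)\rangle$. Then $\Pi-N\ge\mathrm{OPT}(U)\ge0$. For every $V\subseteq U$ with $\tau(V)\le\varepsilon/4$, non-negativity of the losses and (6) give
$$f(\theta,U\setminus V)\ge\Pi-\tau(V)(\Pi+N)\ge(1-\varepsilon/2)\Pi\ge\frac{\mathrm{OPT}(U)}{1+\varepsilon}.$$

Now take an interval of $w$ window shifts, where $w$ is at most a quarter of the window length. Let $U$ be the union of its data sets and $U\setminus V$ their intersection. Given $U$, the set $V$ is a uniformly random subset of size $2w$, so $\mathbb E\tau(V)=O(dw/n)$. By Markov's inequality, the interval is unstable with probability $O(dw/(\varepsilon n))$.

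Split the sequence into $O(1+m/n)$ such intervals. Bisect every unstable interval recursively, and split an unstable single shift into single times. There are $O(\log n)$ scales, and each contains $O(md/(\varepsilon n))$ unstable intervals in expectation. Each split adds $O(1)$ intervals, which proves the bound. ∎
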